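# The cost of the interacting-particle method in a heterogeneous shield

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods are used in shielding studies because their cost is expected to grow polynomially with the thickness $L$ of the shield. It is shown that an arbitrarily weak heterogeneity can destroy this property, and the law that replaces it is determined. The shield is two-dimensional, with a uniform absorber and independent Beta-distributed scatterers. First, when $\log N\ll L^{1/3}$, every scheme that propagates $N$ particles of comparable weights without looking ahead underestimates the transmission probability, with high probability, by a factor at least $\exp(cL/(\log N)^2)$. This order is attained. Second, Hastings-Metropolis moves on the trajectories do not remove the difficulty. With $T$ moves per particle and per layer, the value of $N(T+1)$ needed to estimate the attenuation curve is $\exp(\Theta(L^{1/3}))$. The lower bound holds for all invariant kernels that displace collision points by at most $cL^{2/3}$, and this range is sharp.

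**Résumé.** Le coût des méthodes de particules en interaction est déterminé pour un écran aléatoire d'épaisseur $L$. Avec $N$ particules, l'erreur sur le coefficient d'atténuation est d'ordre $(\log N)^{-2}$. Estimer la courbe d'atténuation coûte $\exp(\Theta(L^{1/3}))$, avec ou sans perturbations locales des trajectoires.

## 1. Introduction

A shielding study has to estimate the probability $p$ that a particle crosses a thick absorbing structure. This probability is exponentially small in the thickness $L$, which rules out simple Monte Carlo. Splitting [16] addresses the problem by duplicating the particles that have made the most progress, as measured by an objective function. Its adaptive form, the interacting-particle method [14], needs little tuning, and methods of this family are now used in transport codes [19]. When the conditional distributions can be sampled exactly, a number $N$ of particles of order $\log(1/p)$ gives a bounded relative error.

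Bachoc, Bachouch and Lenôtre [1] applied this method to absorbed Markov chains. They replaced exact sampling by $T$ steps of a Hastings-Metropolis algorithm acting on trajectories, and observed large gains in their experiments. They left open how to share the work between $N$ and $T$, how to perturb the trajectories, and how to choose the objective function, for which they considered the Euclidean and optical distances to the detector. One question lies behind these three. Does the cost remain polynomial in $\log(1/p)$ when the shield is heterogeneous and its importance function is unknown?

The available theory does not decide this. Central limit theorems [9] concern a fixed event. Polynomial bounds [8, 18] assume good mixing. Large deviation analyses of splitting [10, 11], and of importance sampling in random media [20], only separate exponential from subexponential costs. For particle filters that do not look ahead, a lower bound of order $\log L/\log\log L$ on $N$ is proved in [13], on worst-case instances where the importance function is known up to a constant factor.

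We answer the question for a shield with independent random scatterers, in which the natural objective function is exact at the large deviation scale. There are two results.

First, the attenuation coefficient estimated by splitting has an error of order $(\log N)^{-2}$. The lower bound holds for every scheme that keeps comparable weights within a layer and does not look ahead.

Second, no choice of $N$, of $T$ and of local perturbations gives a polynomial cost. The optimal cost is $\exp(\Theta(\log(1/p)^{1/3}))$. To our knowledge, neither law has been established before for a particle method in a random medium.

Our model is an absorbed version of the Beta random walk of Barraquand and Corwin [3]. We use three existing tools from the study of the Kardar-Parisi-Zhang class. These are the stationary solutions of [2], an exponential identity due to Rains and to Emrah, Janjigian and Seppäläinen [12] (see [17] for polymers), and comparison with stationary solutions, as in [6]. The versions we need are proved below.

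A correction of order $(\log N)^{-2}$ is familiar for branching random walks with selection [4, 5]. There the particles receive independent displacements, whereas here they share a medium. Barriers of height $L^{1/3}$ for directed polymers were predicted by Huse and Henley [15]. Our new ingredients are a bound on the mass kept by any adapted pruning (Proposition 4.1), and the construction of barriers that persist while the trajectory grows (Proposition 5.2).

Section 2 presents the model, the method and the results. Section 3 gives fluctuation estimates. Section 4 treats pruning and Section 5 treats the Hastings-Metropolis moves. The proofs are completed and discussed in Section 6.

## 2. The Interacting-Particle Method in a Random Shield

### 2.1. Description of the model

Fix $\alpha,\beta>0$ and $0<\rho_1<\rho_0<1$. The medium is a family $(\omega_{t,x})_{t\ge0,\,x\in\mathbb Z}$ of independent $\mathrm{Beta}(\alpha,\beta)$ variables. We call $t$ the depth and $(\omega_{t,x})_x$ the layer $t$. Large values of $\alpha,\beta$ give an arbitrarily weak heterogeneity.

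A particle is born at $(0,0)$. After a collision at $(t,x)$, it flies toward $(t+1,x)$ with probability $\omega_{t,x}$, and toward $(t+1,x+1)$ otherwise. It survives the straight flight with probability $\rho_0$ and the longer, oblique flight with probability $\rho_1$. Its sub-Markov kernels are thus
$$Q_t(x,x)=\rho_0\,\omega_{t,x},\qquad Q_t(x,x+1)=\rho_1(1-\omega_{t,x}),\qquad Q_{s,t}=Q_s\cdots Q_{t-1}.$$
Let $p_t=Q_{0,t}1(0)$ be the probability of reaching depth $t$, and let $\pi_t$ be the law of $(x_0,\dots,x_t)$ given this event. The detector is the line of depth $L$. We write $\mathbb P^\omega$ for probabilities given the medium and $\mathbb P$ for the joint law.

The objective function is the depth reached. This is equivalent to using either the Euclidean or the optical distance to the detector. If $\omega$ were constant, this choice would be ideal and $N$ of order $L$ would suffice.

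### 2.2. The algorithms

Let $K_t$ be a Markov kernel on trajectories of length $t$ that leaves $\pi_t$ invariant, for instance a Hastings-Metropolis kernel. It may depend on the whole medium in any way. It is *$r$-local* if one step never displaces a collision point by more than $r$. One step may displace all of them.

**Algorithm 2.1.**

- Start $N$ particles at the source and set $\hat p_0=1$.
- For $t=1,\dots,L$:
  - Let each particle attempt one flight, independently. If $k$ of them survive, set $\hat p_t=\hat p_{t-1}k/N$. If $k=0$, stop and set all later estimates to $0$.
  - Replace each absorbed particle by a copy of a survivor, chosen uniformly and independently.
  - Apply $T$ steps of $K_t$ to each of the $N$ trajectories, independently.

This is the form of the method studied in [7]. Compared with [1], the factor $k/N$ accounts for ties, trajectories are stored up to the current depth, and all of them are moved instead of only the copies. The estimator is then unbiased for every $T$.

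Our first lower bound covers a much larger class than Algorithm 2.1 with $T=0$.

**Definition 2.2.** Let $\mathsf U_0,\mathsf U_1,\dots$ be independent random seeds, independent of the medium. A *scheme of size $N$* is a sequence of finite measures $\hat\nu_t$ on $\mathbb Z$, with $\hat\nu_0=\delta_0$, such that:

1. $\hat\nu_t$ is a function of the layers and seeds of index less than $t$;
2. $\mathbb E^\omega[\hat\nu_{t+1}\mid \mathsf U_0,\dots,\mathsf U_{t-1}]\le\hat\nu_tQ_t$;
3. every atom of $\hat\nu_t$ carries at least a fraction $1/N$ of the total mass.

Its estimator $\hat p_t$ is the total mass of $\hat\nu_t$.

This includes any biasing of the flights that does not look ahead, combined with splitting and Russian roulette under a weight window common to a layer. With at most $N'$ particles whose weights are within a factor $W$, the size is $N'W$. Deterministic truncation of small masses is also included.

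### 2.3. Main results

**Theorem 2.3.** *There are $c,C>0$, depending only on $\alpha,\beta,\rho_0,\rho_1$, such that the following holds for all $N\ge2$ and $L\ge1$.*

*(a) Every scheme of size $N$ satisfies*
$$\mathbb P\Big(\log\frac{p_L}{\hat p_L}\ge\frac{cL}{(\log N)^2}\Big)\ge1-\frac{C(\log N)^3}{L}.$$

*(b) Algorithm 2.1 with $T=0$ satisfies*
$$\mathbb P\Big(\log\frac{p_L}{\hat p_L}\le\frac{CL}{(\log N)^2}\Big)\ge1-\frac{C(\log N)^3}{L}-Le^{-cN}.$$

**Theorem 2.4.** *For every $\delta>0$ there are $c,C>0$ such that, for all large $L$, Algorithm 2.1 has the following properties on a set of media of probability at least $1-\delta$.*

*(a) For all $N\ge1$ and $T\ge0$ with $N(T+1)\le e^{cL^{1/3}}$, and all $cL^{2/3}$-local kernels,*
$$\mathbb E^\omega\Big(\frac{\hat p_L}{p_L}-1\Big)^2\ge e^{cL^{1/3}}\quad\text{and}\quad\mathbb P^\omega\Big(\min_{t\le L}\frac{\hat p_t}{p_t}\le e^{-cL^{1/3}}\Big)\ge1-e^{-cL^{1/3}}.$$

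*(b) If $T=0$ and $N\ge e^{CL^{1/3}}$, then $\max_{t\le L}|\hat p_t/p_t-1|\le N^{-1/8}$ with $\mathbb P^\omega$-probability at least $1-N^{-1/4}$.*

*(c) There are $CL^{2/3}$-local kernels such that, for $T=1$ and $N=L^2$, we have $\max_{t\le L}|\hat p_t/p_t-1|\le L^{-1/4}$ with $\mathbb P^\omega$-probability at least $1-CL^{-1/2}$.*

## 3. Fluctuations of the Transmission Probabilities

Unless otherwise stated, $c$ and $C$ depend only on the model. A variable $Y$ *has exponential tails* if $\mathbb P(|Y|>u)\le Ce^{-cu}$ for all $u$. The letter $\Gamma$ denotes a nonnegative variable of this kind, which may change from line to line. We write $e_a(y)=e^{ay}$, and $|\nu|$ for the mass of a measure $\nu$.

### 3.1. Stationary solutions

Let $\psi$ be the digamma function. For $\lambda>0$ put
$$a(\lambda)=\log\frac{\rho_0}{\rho_1}+\psi(\lambda)-\psi(\lambda+\alpha+\beta),\qquad\varphi(a(\lambda))=\log\rho_0+\psi(\lambda+\alpha)-\psi(\lambda+\alpha+\beta).$$
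The map $a(\cdot)$ is an increasing diffeomorphism onto $(-\infty,\log(\rho_0/\rho_1))$, which contains $0$. All estimates below are uniform for $a$ in a compact subset of this interval.

We have $0<\varphi'<1$ and $\varphi''>0$. Indeed, the integral formula for $\psi'$ shows that $\varphi'(a(\lambda))$ is the mean of $f(u)=(e^{\beta u}-1)/(e^{(\alpha+\beta)u}-1)$ under the density on $(0,\infty)$ proportional to
$$ue^{-\lambda u}\,\frac{1-e^{-(\alpha+\beta)u}}{1-e^{-u}}.$$
The function $f$ is strictly decreasing with values in $(0,1)$, and the derivative of this mean in $\lambda$ is $-\mathrm{Cov}(u,f(u))>0$.

An *increment of parameter $\lambda$* is a variable $\log(\rho_0R/\rho_1)$ with $R\sim\mathrm{Beta}(\lambda,\alpha+\beta)$. Its mean is $a(\lambda)$. An *$a$-walk* is a function $b$ on $\mathbb Z$ whose increments are independent, of this form, and of mean $a$.

Let $S_k$ be a sum of $k$ centered increments, or its opposite. The increments have uniform exponential moments, so $\exp(c\varepsilon(S_k-\varepsilon k))$ is a supermartingale for $0<\varepsilon\le1$. With Doob's inequalities, this gives
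$$\mathbb P(\exists k:\ S_k>u+\varepsilon k)\le e^{-c\varepsilon u},\qquad\mathbb E\max_{k\le D}|S_k|\le C\sqrt D.\tag{1}$$
The Berry-Esseen theorem also applies uniformly.

**Lemma 3.1.** *Let $b$ be independent of the layers to which it is applied.*

*(a) If $b$ is an $a$-walk, so is $b'=\log Q_te^b$, and $\mathbb E[b'(x)-b(x)]=\varphi(a)$.*

*(b) Let $y\in\{0,\dots,t\}$. Suppose that $b(y)=0$ and that $b$ has independent increments, of parameter $\mu$ to the left of $y$ and $\lambda$ to its right. Then*
$$\log\mathbb E\big(Q_{0,t}e^b(0)\big)^{\mu-\lambda}=\int_\lambda^\mu\big(t\varphi(a(s))-ya(s)\big)\,ds.$$

*Proof.* (a) Write $b(x+1)-b(x)=\log(\rho_0R_x/\rho_1)$ and $\omega_x=\omega_{t,x}$. The triple $(R_x,(1-R_x)\omega_x,(1-R_x)(1-\omega_x))$ is Dirichlet with parameters $(\lambda,\alpha,\beta)$. Hence
$$V_x=R_x+(1-R_x)\omega_x\sim\mathrm{Beta}(\lambda+\alpha,\beta)\quad\text{and}\quad U_x=R_x/V_x\sim\mathrm{Beta}(\lambda,\alpha)$$
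are independent. We have
$$e^{b'(x)}=\rho_0V_x\,e^{b(x)}=(\rho_1/U_x)\,e^{b(x+1)}.\tag{2}$$
Thus $R_x=U_xV_x$ is replaced by $U_xV_{x+1}$, which leaves the joint law unchanged. Also $\mathbb E\log(\rho_0V_x)=\varphi(a)$.

(b) Factor $Q_{0,t}e^b(0)$ into $e^{b(t)}$ and $e^{-b(t)}Q_{0,t}e^b(0)$. Weighting by $e^{(\mu-\lambda)b(t)}$ changes the parameter of the $t-y$ increments in $[y,t]$ from $\lambda$ to $\mu$. The normalizing constant is $\exp((t-y)\int_\lambda^\mu a(s)\,ds)$.

Now all increments in $[0,t]$ have parameter $\mu$. By (2), the second factor is the product of the variables $\rho_1/U_s$, where $U_s$ belongs to the site $(s,s)$ and $s<t$. These are independent, because $U_s$ is independent of the increments at depth $s$ on $[0,s]$. Each contributes $\exp\int_\lambda^\mu(\varphi(a(s))-a(s))\,ds$ to the moment of order $\mu-\lambda$. ∎

### 3.2. One-point and uniform estimates

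**Lemma 3.2.** *The variable $t^{-1/3}\big(\log Q_{0,t}e_a(0)-t\varphi(a)\big)$ has exponential tails, uniformly in $t\ge1$.*

*Proof.* For bounded $t$ the variable is bounded, so let $n=t^{1/3}$ be large. Put $a=a(\lambda_*)$, $y_*=t\varphi'(a)$ and $m(x)=Q_{0,t}(0,x)e^{ax-t\varphi(a)}$. We must bound $\log|m|$.

Take $b$ as in Lemma 3.1(b), with one of $\lambda,\mu$ equal to $\lambda_*$ and $|\mu-\lambda|=1/n$. Set $\tilde b(x)=b(x)-a(x-y)$. By (1),
$$|\tilde b(x)|\le\Gamma n+C|x-y|/n,\tag{3}$$
with $\Gamma$ independent of the medium. Taylor's formula in Lemma 3.1(b) gives
$$\log\mathbb E\,m(e^{\tilde b})^{\mu-\lambda}=a'(\lambda_*)(y_*-y)\int_\lambda^\mu(s-\lambda_*)\,ds+O(1).\tag{4}$$

For the upper tail take $\mu-\lambda=1/n$. Place $[\lambda,\mu]$ on the side of $\lambda_*$ that makes (4) at most $C-c|y-y_*|/n^2$. By (3), $e^{-\Gamma-C}m([y,y+n^2])^{1/n}\le m(e^{\tilde b})^{1/n}$. Independence then gives
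$$\mathbb E\,m([y,y+n^2])^{1/n}\le Ce^{-c|y-y_*|/n^2}.$$
Summing over the multiples $y$ of $\lfloor n^2\rfloor$ in $[0,t]$ yields $\mathbb E|m|^{1/n}\le C$.

For the lower tail take $\mu-\lambda=-1/n$ and $y=\lfloor y_*\rfloor$. Then (4) gives $m(e^{\tilde b})\ge e^{-\Gamma n}$. For $\varepsilon=\pm2C/n$ we have $t\varphi(a+\varepsilon)-t\varphi(a)-\varepsilon y=O(n)$. So (3) and the upper tail at $a+\varepsilon$ give $m(e^{2\tilde b})\le e^{\Gamma n}$. We conclude from $m(e^{\tilde b})^2\le|m|\,m(e^{2\tilde b})$. ∎

Let $\kappa=-\varphi(0)>0$ be the attenuation coefficient, and put $v=\varphi'(0)$. **From now on the site $(t,x)$ has lateral coordinate $y=x-vt$.** Set
$$Z_{s,t}=e^{\kappa(t-s)}Q_{s,t},\qquad\gamma(a)=\varphi(a)-\varphi(0)-va.$$
For $a$ in a fixed neighborhood of $0$ we have $ca^2\le\gamma(a)\le Ca^2$, and Lemma 3.2 reads
$$\big|\log Z_{s,t}e_a(y)-ay-(t-s)\gamma(a)\big|\le\Gamma\,(t-s)^{1/3}.\tag{5}$$
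Here $\Gamma$ depends on $s,t,y,a$, but its tail bound does not.

**Lemma 3.3.** *For a large integer $n$, let $\Xi_n$ be the smallest number at least $1$ such that, for all $0\le s\le t\le n^3$ and all sites $y$ of depth $s$,*
$$Z_{s,t}e_{j/n}(y)\le\exp\Big(\Xi_nn+\frac{jy+|y|}{n}\Big)\quad\text{for }j\in\{0,\pm1,\pm2\},\tag{6}$$
$$Z_{s,t}1(y)\ge e^{-\Xi_nn}\quad\text{if }|y|\le n^2.\tag{7}$$
*Then $\Xi_n$ has exponential tails, uniformly in $n$.*

We write $\Xi_n(z)$ for the same variable with the origin moved to a site $z$. It depends only on the $n^3$ layers that start at the depth of $z$.

*Proof.* Let $|a|\le3/n$. Let $b$ be an independent $a$-walk at depth $n^3$ that vanishes at the site in $[0,1)$, and put $h^a_t=Z_{t,n^3}e^b$. By Lemma 3.1, each $\log h_t^a$ is an $a$-walk.

Fix $s<t$, and sites $y,y'$ of depths $s,t$ with $|y-y'|\le1$. Put $d=(t-s)^{1/3}$ and $f=\log h_t^a-\log h^a_t(y')$. By (1), $|f(z)|\le\Gamma d+4|z-y|/d$. Hence (5) gives $Z_{s,t}e^{\pm f}(y)\le e^{\Gamma d}$; for bounded $d$ this is immediate. Since $(Z_{s,t}1)^2\le Z_{s,t}e^f\,Z_{s,t}e^{-f}$, we obtain
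$$|\log h^a_s(y)-\log h^a_t(y')|\le\Gamma\,(t-s)^{1/3}.\tag{8}$$

By (1) and (8), the increments of the field $\log h^a_t(y)-ay$ have exponential tails after division by the distance $|t-s|^{1/3}+|y-y'|^{1/2}$. For this distance, the box $[0,n^3]\times[kn^2,(k+1)n^2]$ has diameter $O(n)$ and is covered by $O(\varepsilon^{-5})$ balls of radius $\varepsilon n$.

We use the chaining bound [21, Corollary 2.2.5]. It says that, for such a field, the exponential Orlicz norm of the oscillation is at most $C\int_0^{\mathrm{diam}}\log(1+D(u))\,du$, where $D$ is the packing number. The oscillation on box $k$ is therefore at most $\Gamma_kn$, and $\sup_k(\Gamma_k-|k|/4)$ has exponential tails by a union bound. Applying (1) at depth $n^3$ with $\varepsilon=1/(4n)$, we get
$$|\log h_t^a(y)-ay|\le\Gamma n+|y|/(2n)\quad\text{for all }t\le n^3\text{ and all }y.\tag{9}$$

Let $a_\pm=(j\pm\frac12)/n$. By (9), $e_{j/n}\le e^{\Gamma n}(h_t^{a_+}+h_t^{a_-})$. Apply $Z_{s,t}$, which maps $h_t^a$ to $h_s^a$, and use (9) again. This gives (6).

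Finally, (7) follows from (6), (9) and the inequalities
$$(h_s^0)^2\le Z_{s,t}1\cdot Z_{s,t}\big((h_t^0)^2\big),\qquad(h^0_t)^2\le e^{2\Gamma n}(e_{1/n}+e_{-1/n}).\qquad∎$$

### 3.3. Monotonicity

Two trajectories that cross must meet. Exchanging them after their first meeting shows that $Z=Z_{s,t}$ satisfies
$$Z(y,z')Z(y',z)\le Z(y,z)Z(y',z')\qquad\text{for }y\le y',\ z\le z'.\tag{10}$$
Consequently, if $g>0$ and $f/g$ is nondecreasing, then $Zf/Zg$ is nondecreasing. To see this, expand $Zf(y')Zg(y)-Zf(y)Zg(y')$ as a sum over pairs $z<z'$.

## 4. The Loss Caused by Pruning

Let $n$ be a large integer and $L\ge n^3$. Put $J=\lceil L/n^3\rceil$ and choose *checkpoints* $0=t_0<\dots<t_J=L$ with $n^3/3\le t_{k+1}-t_k\le n^3$. Write $Z_k=Z_{t_k,t_{k+1}}$.

A site $y$ is *heavy* for a nonzero measure $\nu$ if $\nu(y)\ge e^{-n}|\nu|$. We call $\nu$ *pruned* if it is zero, or if it has heavy sites and its support lies within distance $n^2$ of their convex hull.

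**Proposition 4.1.** *Let $(\mathcal G_k)$ be a filtration such that the layers before $t_k$ are $\mathcal G_k$-measurable and the remaining layers are independent of $\mathcal G_k$. Let $\nu_k$ be $\mathcal G_k$-measurable pruned measures at depth $t_k$, with $\nu_0=\delta_0$ and $\nu_{k+1}\le\nu_kZ_k$. Then, for $n\ge n_0$,*
$$\mathbb P\big(|\nu_J|>e^{-c_0Jn}\big)\le C/J,$$
*where $n_0,c_0,C>0$ depend only on the model.*

The difficulty is that the population may be very wide, so that the loss cannot be located in advance. We test it against a walk of small slope $\theta/n$. This slope costs $O(\theta^2n)$ per block. It also makes the right edge of the population decisive with probability of order $\theta$, and pruning then loses an amount of order $n$. For small $\theta$ the loss dominates.

*Proof.* We may assume that no $\nu_k$ vanishes. Otherwise, from the first zero measure on, keep the largest atom of $\nu_kZ_k$ instead, which only increases $|\nu_J|$.

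**Step 1: a martingale.** Let $\theta\in(0,1/8]$ and $a=\theta/n$. Define
$$\Psi(\nu)=\mathbb E_b\log\nu(e^b),$$
where the expectation is over an independent $a$-walk normalized by $\mathbb E\,b(y)=ay$. Put
$$\xi_k=\Psi(\nu_kZ_k)-\Psi(\nu_k)-(t_{k+1}-t_k)\gamma(a),\qquad\Lambda_k=\Psi(\nu_kZ_k)-\Psi(\nu_{k+1})\ge0,$$
and $\sigma_k=n^{-1}\log(|\nu_{k+1}|/|\nu_k|)$. By Lemma 3.1(a), $\mathbb E[\xi_k\mid\mathcal G_k]=0$.

Until Step 3 we condition on $\mathcal G_k$, drop the index $k$, and write $\nu'=\nu_{k+1}$. We rescale and translate so that $|\nu|=1$ and the rightmost heavy site of $\nu$ is $0$. Thus $\nu(0)\ge e^{-n}$ and $\nu$ is carried by $(-\infty,n^2]$. Let $\Xi=\Xi_n(0)$.

For the $a$-walk $b'=\log Ze^b$ we have
$$b'(0)-n\le\log\nu(e^{b'})\le\sup_{y\le n^2}b'(y).$$
By (8) and (1), both bounds have $L^2$ norm at most $Cn/\theta$. Hence $\mathbb E[\xi_k^2\mid\mathcal G_k]\le Cn^2/\theta^2$.

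**Step 2: the loss in one block.** We claim that
$$\Lambda\ge c_1\theta n\,(1-\sigma-\epsilon).\tag{11}$$
Here $c_1\in(0,1]$ does not depend on $\theta$, and $\epsilon\ge0$ is a function of $\nu$ and of the layers of the block, with conditional mean at most $1/4$ and bounded conditional variance.

If $y'$ is heavy for $\nu'$, then (6) with $j=1$ gives
$$e^{(\sigma-1)n}\le\nu Z(y')\le e^{(\Xi+2)n-y'/n}.$$
So $\nu'$ is carried by $(-\infty,\bar y]$, where $\bar y=(\Xi+4-\sigma)n^2$.

Now fix the medium and $\nu'$. Let $z$ be a site at the end of the block. Since $\Lambda$ depends only on the increments of $b$, we may take $b(z)=0$. Let $E$ be an event determined by $b$ on $(-\infty,z]$. Given $E$, the mean of $b(y)$ is nonnegative for $y\ge z$. Apply Jensen's inequality to the restriction of $Z(0,\cdot)$ to $[z,\infty)$, and use $\nu Z(e^b)\ge\nu'(e^b)$ outside $E$. This gives
$$\Lambda\ge\mathbb P_b(E)\Big(\log Z(0,[z,\infty))-n-\sigma n-\mathbb E_b\big[\max_{y\le\bar y}b(y)\mid E\big]\Big).\tag{12}$$
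By (1), for any site $z_1$,
$$\mathbb P_b\big(b(y)\le b(z_1)+n\text{ for all }y\le z_1\big)\ge1-e^{-c\theta}\ge c'\theta.\tag{13}$$
If $\sigma\ge1$, then (11) is trivial. Let $C_1\ge8$ be a large constant.

*Case $\sigma\le-C_1\Xi$.* Let $z$ be the first site at or above $-3\Xi n^2$. By (6) with $j=-1$, we have $Z(0,(-\infty,z))\le e^{-2\Xi n}$. Then (7) gives $Z(0,[z,\infty))\ge e^{-2\Xi n}$.

Take for $E$ the event in (13) with $z_1=z$. Since $\bar y-z\le2|\sigma|n^2$, (1) shows that the bracket in (12) is at least
$$n\big(|\sigma|-2\Xi-2-2\theta|\sigma|-C\sqrt{|\sigma|}\big)\ge n(1-\sigma)/2,$$
provided $C_1$ is large. This proves (11) in this case.

*Case $-C_1\Xi<\sigma<1$.* Let $A\ge M$ be large constants, and put $M_1=(C_1+5)M$. By Lemma 3.3 and (5), for large $n$ and outside an event $F$ of probability at most $Ce^{-cM}$,
$$\Xi\le M,\qquad Ze_{A/n}(0)\ge e^{(cA^2-A)n},\qquad Ze_{2A/n}(0)\le e^{M_2n},$$
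where $M_2=CA^2+A$. Put $\epsilon=(1+C_1\Xi)\mathbf 1_F$, and fix $M$ so that its mean is at most $1/4$. On $F$ the right side of (11) is negative, so we work outside $F$. There $\bar y\le M_1n^2$.

Let $z$ be the first site at or above $(M_1+1)n^2$. The sites below $z$ contribute at most $e^{(A(M_1+1)+M)n}$ to $Ze_{A/n}(0)$. Fix $A$ so large that the other sites contribute at least $1$. The Cauchy-Schwarz inequality then gives $Z(0,[z,\infty))\ge e^{-M_2n}$.

Let $z_1$ be the last site at or below $M_1n^2$, so that $z-z_1=n^2+O(1)$. Let $E$ be the intersection of the event in (13) with the independent event $\{b(z_1)\le-(M_2+3)n\}$. By the Berry-Esseen theorem, the probability of the latter is bounded below, uniformly in $\theta$ and in large $n$. Thus $\mathbb P_b(E)\ge c\theta$, and the bracket in (12) is at least $n(1-\sigma)$. This completes the proof of (11).

**Step 3: summation.** Let $S=\log|\nu_J|=n\sum_k\sigma_k$. Since $n^3\gamma(\pm a)\le C\theta^2n$, we can fix $\theta$ so that $n^3\gamma(\pm a)\le c_1\theta n/8$. By Chebyshev's inequality for martingales, with probability at least $1-C/J$,
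$$\sum_k\xi_k\le c_1\theta Jn/8\qquad\text{and}\qquad\sum_k\epsilon_k\le J/2.$$
As $\Psi(\nu_0)=0$, summing (11) gives
$$\Psi(\nu_J)\le-c_1\theta Jn/4+c_1\theta S.$$

All the estimates used are two-sided. The same argument at the left edge therefore gives the same bound for the functional $\Psi^-$ of slope $-a$. By Jensen's inequality, $\Psi(\nu_J)+\Psi^-(\nu_J)\ge2S$. Hence $(1-c_1\theta)S\le-c_1\theta Jn/4$, and we can take $c_0=c_1\theta/4$. ∎

## 5. Barriers for the Hastings-Metropolis Algorithm

Hastings-Metropolis moves can change the past of a trajectory, so they could undo a pruning decision. We show that each edge of the population is guarded by an interval that remains improbable at all later depths. In this section $q=\lceil L^{1/3}\rceil$, and heavy sites are defined with $n=\lfloor\eta_0q\rfloor$.

**Lemma 5.1.** *For $\eta_0,\delta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $L$. Let $\mu$ be a fixed nonzero measure on at most $L+1$ sites of depth $m\le L$, with rightmost heavy site $y^+$. With probability at least $1-\delta$, there is an interval $W\subset(y^+,y^++n^2]$ of at least $\varepsilon q^2$ sites such that*
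$$\mu(\mathbf 1_WZ_{m,t}1)\le e^{-\varepsilon q}\,\mu(Z_{m,t}1)\qquad\text{for all }t\in[m,L].$$
*The symmetric statement holds at the leftmost heavy site.*

We call $W$ a *gate*.

*Proof.* Translate so that $y^+=0$. Choose $M$ so that each variable of Lemma 3.3 exceeds $M$ with probability at most $\delta/5$. Put
$$\eta=\frac{\eta_0}{4(2M+1)},\qquad n'=\lfloor\eta q\rfloor,\qquad m'=m+n'^3.$$
Let $y_*$ be a site of maximal mass. We assume that $\Xi_{n'}(0)$, $\Xi_{n'}(y_*)$ and $\Xi_q(0)$ are at most $M$.

**Step 1: depths $t\le m'$.** No positive site is heavy, and $\mu(y_*)\ge|\mu|/(L+1)$. By (6) and (7), every $W\subset(0,n'^2]$ satisfies
$$\frac{\mu(\mathbf 1_WZ_{m,t}1)}{\mu(Z_{m,t}1)}\le(L+1)^2e^{-n+(2M+1)n'}\le e^{-n/2}.$$

**Step 2: one comparison for all $t\in[m',L]$.** Assume $m'\le L$, since otherwise we are done. Write $Z=Z_{m,m'}$, $G_t=Z_{m',t}1$ and $y_0=(3M+4)q^2$. For $0\le y\le q^2$, (6) and (7) give
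$$Z(G_t\mathbf 1_{|\cdot|>y_0})(y)\le2e^{(2M+3)q-y_0/q}\le\tfrac12ZG_t(y).\tag{14}$$

Let $b^\pm$ be $(\pm A/q)$-walks at depth $m'$, independent of the medium and vanishing at the site in $[0,1)$. The law $\mathrm{Beta}(\lambda,\alpha+\beta)$ increases stochastically with $\lambda$, so we can couple them with $b^+-b^-$ nondecreasing. We claim that, for $A$ large and with probability at least $1-\delta/5$, all $y\in[0,q^2]$ satisfy
$$Z(e^{b^+}\mathbf 1_{\cdot>y_0})(y)\ge\tfrac12Ze^{b^+}(y),\qquad Z(e^{b^-}\mathbf 1_{\cdot<-y_0})(y)\ge\tfrac12Ze^{b^-}(y).\tag{15}$$

By Section 3.3 it suffices to check the first inequality at $y=0$ and the second at $y=q^2$. By (1) and (5), the following hold with probability at least $1-Ce^{-cA}$:

- $b^+(z)\le2q+2A\max(z,0)/q$ for all $z$;
- $b^+(z)\ge-2q+Az/(2q)$ for $z\ge0$;
- $Ze_{A/(2q)}(0)\ge\exp((c\eta^3A^2-A)q)$.

The sites $z\le y_0$ then contribute at most $e^{CMAq}$ to each of $Ze^{b^+}(0)$ and $Ze_{A/(2q)}(0)$. For large $A$ the quadratic term dominates, which gives the first inequality. The second is proved in the same way, as starting from $q^2$ changes the exponents by only $O(Aq)$. We now fix $A$.

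Put
$$g_t(y)=\log\frac{ZG_t(y)}{ZG_t(0)},\qquad g^\pm(y)=\log\frac{Ze^{b^\pm}(y)}{Ze^{b^\pm}(0)}.$$
By (14), (15) and (10), for $0\le y\le q^2$,
$$ZG_t(y)\,Ze^{b^+}(0)\le4\sum_{z\le y_0<z'}Z(y,z)Z(0,z')G_t(z)e^{b^+(z')}\le4\,ZG_t(0)\,Ze^{b^+}(y).$$
The same computation applies to $ZG_t(0)\,Ze^{b^-}(y)$. Therefore
$$g^-(y)-\log4\le g_t(y)\le g^+(y)+\log4\qquad\text{for }0\le y\le q^2,\ m'\le t\le L.\tag{16}$$

**Step 3: choice of the gate.** The functions $g^\pm$ are $(\pm A/q)$-walks. Their difference is nondecreasing by Section 3.3, and has mean $2Ay/q$. For a small $\zeta>0$ put
$$j=\lfloor\zeta q^2\rfloor,\quad r=\lceil\zeta^2q^2\rceil,\quad u=\zeta^{3/4}q,\quad W_0=(0,r],\quad W_1=(j,j+r].$$
Both intervals lie in $(0,n'^2]$. If one of them has no $\mu$-mass, it is a gate. Otherwise consider the following events:

- $(g^+-g^-)(j+r)\le u$;
- the oscillations of $g^+$ on $[0,r]$ and on $[j,j+r]$ are at most $u$;
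- $D=g^+(j)+\log\mu(W_1)-\log\mu(W_0)$ satisfies $|D|\ge7u$.

Each fails with probability at most $C_A\zeta^{1/4}+o(1)$. This follows from Markov's inequality and (1) for the first two, and from the Berry-Esseen theorem for the third. Fix $\zeta$ so that the total is at most $\delta/5$.

On these events, (16) shows that
$$\log\mu(\mathbf 1_{W_1}e^{g_t})-\log\mu(\mathbf 1_{W_0}e^{g_t})$$
is within $6u$ of $D$ for every $t\in[m',L]$. So one of the two intervals, the same for all these $t$, has at most $e^{-u}$ times the weight of the other. Together with Step 1, this makes it a gate. ∎

An *$r$-history* is a sequence of trajectories that starts with the trajectory of length $0$ and ends at length $L$. Each of its steps either appends one flight, or keeps the length and displaces every collision point by at most $r$.

**Proposition 5.2.** *For every $\delta>0$ there is $\varepsilon>0$ such that, for large $L$ and with probability at least $1-\delta$, the following holds. There are sets $\mathcal B_t$ of trajectories of length $t$, for $1\le t\le L$, such that $\pi_t(\mathcal B_t)\le e^{-\varepsilon L^{1/3}}$ and every $\varepsilon L^{2/3}$-history visits $\bigcup_t\mathcal B_t$.*

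*Proof.* Take the checkpoints of Section 4 with $n=\lfloor\eta_0q\rfloor$, so that $J$ is of order $\eta_0^{-3}$. Starting from $\nu_0=\delta_0$, put $\mu_k=\nu_{k-1}Z_{k-1}$. Let $I_k$ be the convex hull of the heavy sites of $\mu_k$, which exist because $L+1\le e^n$. Let $I_k'$ be its $n^2$-neighborhood, and let $\nu_k$ be the restriction of $\mu_k$ to $I_k'$. These measures are pruned.

By Proposition 4.1 and (5), we can fix $\eta_0$ so small that, with probability at least $1-\delta/2$,
$$|\nu_J|\le e^{-c_0Jn}\qquad\text{and}\qquad e^{\kappa L}p_L\ge e^{-c_0Jn/2}.\tag{17}$$
The measure $\mu_k$ is independent of the layers from $t_k$ on. So, by Lemma 5.1, with probability at least $1-\delta/2$ each $I_k$ has a gate on both sides, inside $I_k'$, with a common constant $\varepsilon$.

Call a trajectory *retained* if it lies in $I'_k$ at every checkpoint $t_k$, $k\ge1$, that it has reached. Let $\mathcal B_t$ consist of:

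1. the retained trajectories that pass through a gate;
2. if $t=t_k$, the trajectories that are retained up to depth $t-1$ and end outside $I_k$;
3. if $t=L$, all retained trajectories.

Since $\mu_k(Z_{t_k,t}1)\le e^{\kappa t}p_t$, the first two parts have $\pi_t$-probability at most $2Je^{-\varepsilon q}$ and $(L+1)e^{-n}$. By (17), the third has probability at most $e^{-c_0Jn/2}$.

Suppose that an $\varepsilon q^2$-history avoids the first two parts. By induction, it stays strictly between the two gates at every checkpoint it has reached. Indeed, it arrives in $I_k$ when it first reaches $t_k$, and a displacement can neither jump over a gate nor land in one. Its last trajectory is thus retained, and belongs to the third part. Decreasing $\varepsilon$ completes the proof. ∎

## 6. Proofs for Section 2

### 6.1. Lower bounds

*Proof of Theorem 2.3(a).* Let $n=\lceil A\log N\rceil$, with $A\ge1$ so large that $n\ge n_0$ and $\log(6Nn^3)\le c_0n/2$ for all $N\ge2$. We may assume $L\ge n^3$, since otherwise the claim is empty for large $C$.

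Put $\tilde\nu_k=e^{\kappa t_k}\hat\nu_{t_k}$. Let $D_k$ be the smallest number at least $1$ such that $\tilde\nu_{k+1}\le D_k\tilde\nu_kZ_k$. The measure $\tilde\nu_kZ_k$ has at most $N(n^3+1)$ atoms. By condition 2 of Definition 2.2, the mean of $D_k$ given the medium and the earlier seeds is at most $3Nn^3$. Hence
$$\prod_{k<J}D_k\le(6Nn^3)^J\le e^{c_0Jn/2}$$
with probability at least $1-2^{-J}$.

Every atom of $\tilde\nu_k$ is heavy, so Proposition 4.1 applies to $\nu_k=\tilde\nu_k/(D_0\cdots D_{k-1})$. With probability at least $1-C/J$ we get $e^{\kappa L}\hat p_L\le e^{-c_0Jn/2}$. By (5), $e^{\kappa L}p_L\ge e^{-c_0Jn/4}$ with probability at least $1-Ce^{-cJ^{2/3}}$. Since $Jn\ge L/n^2$, the result follows. ∎

*Proof of Theorem 2.4(a).* Fix a medium as in Proposition 5.2, applied with $\delta/2$. We take $c$ small compared with $\varepsilon$.

Stage $(t,i)$ is the state of the algorithm at depth $t$, after the copies have been made and after $i\le T$ moves. Let $\eta_{t,i}$ be the empirical measure of the trajectories at this stage. Each of the $k$ survivors has $N/k$ descendants on average, and $K_t$ preserves $\pi_t$. By induction,
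$$\mathbb E^\omega[\hat p_t\eta_{t,i}]=p_t\pi_t.\tag{18}$$

If $\hat p_L>0$, the ancestral line of a final particle is a history, so $\eta_{t,i}(\mathcal B_t)\ge1/N$ at some stage. By (18) and Markov's inequality,
$$\mathbb P^\omega\big(\hat p_t>e^{-cL^{1/3}}p_t\text{ for all }t\le L\big)\le L(T+1)N\,e^{(c-\varepsilon)L^{1/3}}\le e^{-cL^{1/3}}.$$

We turn to the variance. Consider a single particle that alternates one flight and $T$ moves. Its sub-probability law at stage $(t,i)$ is $p_t\pi_t$. Let $H_{t,i}(x)$ be its probability of reaching depth $L$ from the trajectory $x$ at this stage. By Proposition 5.2,
$$p_L\le\sum_{t,i}p_t\pi_t(\mathbf 1_{\mathcal B_t}H_{t,i}).$$
By the Cauchy-Schwarz inequality, there is a stage at which $H=H_{t,i}$ satisfies
$$p_t^2\,\pi_t(H^2)\ge p_L^2\,e^{\varepsilon L^{1/3}}/(L(T+1))^2.\tag{19}$$
The conditional mean of $\hat p_L$ at this stage is $\hat p_t\eta_{t,i}(H)$.

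We now follow pairs of particles, in the spirit of [8]. If $N_1,N_2$ are the numbers of descendants of two distinct survivors, then
$$(k/N)^2\,\mathbb E[N_1N_2]=1-(N-k)/N^2\ge1-1/N.$$
Distinct particles fly and move independently. By induction, the trajectories $X^1,\dots,X^N$ at stage $(t,i)$ satisfy
$$\mathbb E^\omega\Big[\frac{\hat p_t^2}{N^2}\sum_{j\ne j'}\delta_{X^j}\otimes\delta_{X^{j'}}\Big]\ge\Big(1-\frac1N\Big)^{t+1}p_t^2\,\pi_t\otimes\pi_t.$$
Testing against $H^2\otimes1$ gives, for $N\ge2$,
$$\mathbb E^\omega\hat p_L^2\ge\mathbb E^\omega\Big[\frac{\hat p_t^2}{N^2}\sum_jH(X^j)^2\Big]\ge\frac{e^{-2L/N}}{N}\,p_t^2\,\pi_t(H^2).$$
Since $\mathbb E^\omega\hat p_L=p_L$, this and (19) prove the claim when $N\ge4L^{2/3}/\varepsilon$.

For smaller $N$, the noise due to absorption is enough. Just after the flights from depth $t$, the conditional mean of $\hat p_L$ is $\hat p_tN^{-1}\sum_jY_j$. Given the past, the $Y_j\ge0$ are independent, and each vanishes with probability at least $1-\rho_0$. Hence $\mathrm{Var}\,Y_j\ge(\rho_0^{-1}-1)(\mathbb EY_j)^2$. Iterating over the layers,
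$$\mathbb E^\omega\hat p_L^2\ge\Big(1+\frac{\rho_0^{-1}-1}{N}\Big)^Lp_L^2.$$
This proves the claim when $N<4L^{2/3}/\varepsilon$. ∎

### 6.2. Upper bounds

Run Algorithm 2.1 with $T=0$ from arbitrary initial sites $u_1,\dots,u_N$. Let $w_t=e^{\kappa t}\hat p_t$, and let $\tau$ be the first $t$ with $w_t>N^{1/4}$. Call the index $i$ *good* if $\Xi_n(u_i)\le M$, and let $f$ be the fraction of good indices. If $N_t^i$ is the number of descendants of $i$ at depth $t$, put
$$F_t=\frac{w_t}N\sum_{i\text{ good}}\frac{N^i_t}{Z_{0,t}1(u_i)}.$$

**Lemma 6.1.** *Suppose that $M\ge1$, that $n$ is large and that $Mn\le(\log N)/40$. Then, with $\mathbb P^\omega$-probability at least $1-N^{-1/4}$, we have $|F_t-f|\le N^{-1/8}$ for all $t\le\min(\tau,n^3)$.*

*Proof.* Fix $t\le n^3$. Let $\eta_s$ be the empirical measure of the pairs (initial ancestor, position) at depth $s$. Put
$$\phi_s(i,y)=\mathbf 1_{i\text{ good}}\,\frac{Z_{s,t}1(y)}{Z_{0,t}1(u_i)}\le e^{2Mn+|y-u_i|/n}.$$
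Then $w_s\eta_s(\phi_s)$, for $s\le t$, is a martingale from $f$ to $F_t$.

In step $s$, the flights and the copies each contribute a conditional variance at most $CN^{-1}w_s^2\eta_s(Z_{s,s+1}\phi_{s+1}^2)$. For $s<\tau$, bound one factor $w_s$ by $N^{1/4}$. By unbiasedness and (6),
$$\mathbb E^\omega\big[w_s\eta_s(Z_{s,s+1}\phi^2_{s+1})\big]=\frac1N\sum_iZ_{0,s+1}\big(\phi_{s+1}^2(i,\cdot)\big)(u_i)\le2e^{5Mn}\le2N^{1/8}.$$
So the martingale stopped at $\tau$ has variance at most $Cn^3N^{-5/8}$. Chebyshev's inequality and a union bound over $t$ give a failure probability at most $Cn^6N^{-3/8}\le N^{-1/4}$. ∎

*Proof of Theorem 2.3(b).* By Hoeffding's inequality, with probability at least $1-Le^{-cN}$, at least $\rho_1N/2$ particles survive each of the first $L$ layers. We work on this event at the end of the proof. It already gives the result for bounded $N$, so let $N$ be large.

Choose $M$ with $\mathbb P(\Xi_n>M)\le1/16$ for all large $n$. Put $n=\lfloor(\log N)/(40M)\rfloor$ and $\Delta=(\log N)/4$. We may assume $L\ge n^3$.

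Divide the run into rounds. A round ends *up* when $\log w$ has increased by more than $\Delta$ since its start, and *down* when it has decreased by more than $\Delta$. Otherwise it expires after $n^3$ layers. Rounds after an extinction are declared to expire.

Each round starts at a stopping time, so the layers ahead of it are independent of the past. By Markov's inequality, $f\ge1/2$ with conditional probability at least $7/8$. Normalize $w$ to $1$ at the start of the round. Then $F_t\le e^{Mn}w_t$ by (7), and the conclusion of Lemma 6.1 gives
$$w_t\ge N^{-1/40}/4>N^{-1/4}$$
throughout the round. Hence a round ends down with conditional probability at most $1/4$. By Azuma's inequality, with probability at least $1-Ce^{-cL/n^3}$, at most $j/3$ of the first $j$ rounds end down, for every $j\ge\lfloor L/n^3\rfloor$.

Let $j\ge\lfloor L/n^3\rfloor$ be the number of rounds completed by depth $L$. Say that $j_d\le j/3$ of them end down and $j_e\le L/n^3$ expire. A round that ends down loses at most $\Delta+\log(2/\rho_1)\le2\Delta$. Therefore
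$$\log w_L\ge\Delta\big((j-j_d-j_e)-2j_d-j_e-1\big)\ge-\Delta(2L/n^3+1)\ge-CL/(\log N)^2.$$
Finally, (5) gives $\log p_L+\kappa L\le L/n^2$ with probability at least $1-Cn^3/L$. ∎

*Proof of Theorem 2.4(b) and (c).* Let $q=\lceil L^{1/3}\rceil$, and choose $M$ with $\mathbb P(\Xi_q>M)\le\delta/2$. Fix a medium with $\Xi_q\le M$.

(b) If $N\ge e^{40Mq}$, Lemma 6.1 applies with $n=q$, $f=1$ and $F_t=\hat p_t/p_t$. On its event, $\tau\le L$ would imply $w_\tau\le2Z_{0,\tau}1(0)\le2N^{1/40}$. This contradicts the definition of $\tau$, so the bound holds for all $t\le L$.

(c) Let $y_0=(3M+1)q^2$. By (6) and (7), a trajectory of law $\pi_t$ leaves the tube $\{|y|\le y_0\}$ with probability at most $2Le^{-q}$. Let $K_t$ propose an independent trajectory of law $\pi_t$, and accept it if no point is displaced by more than $2y_0+1$. The acceptance rule is symmetric, so $K_t$ is $\pi_t$-reversible.

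Outside an event of probability at most $2NL^2e^{-q}$, the run coincides with the ideal one in which all proposals are accepted. In the ideal run the numbers of survivors are independent binomial variables. So $\hat p_t/p_t$ is a martingale with second moment at most $(1+1/(\rho_1N))^L\le1+C/L$. Doob's inequality concludes the proof. ∎

### 6.3. Discussion on the results

The locality assumption can be relaxed. Suppose that, from any trajectory, a move displaces some point by more than $\varepsilon L^{2/3}$ with probability at most $\zeta$, where $\varepsilon$ is the constant of Proposition 5.2. The proof of the second inequality of Theorem 2.4(a) then holds with an additional error $NTL\zeta$. Independent, centered, sub-Gaussian perturbations of all the increments, in the manner of [1], give $\zeta\le e^{-c'L^{1/3}}$. That inequality therefore covers them.

The obstruction belongs to the method, since $p_L$ can be computed in this model by a recursion of cost $O(L^2)$. By Lemma 3.3, the depth predicts the logarithm of the importance function up to an error $O(L^{1/3})$ in the relevant region. This error is invisible at the large deviation scale, and yet it determines the cost.

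## Conclusion

We have determined the cost of the interacting-particle method in a random shield. Without moves, the estimated attenuation coefficient has an error of order $(\log N)^{-2}$. With or without local Hastings-Metropolis moves, the attenuation curve costs $\exp(\Theta(L^{1/3}))$, so no trade-off between $N$ and $T$ gives a polynomial method. A polynomial method must leave the classes studied here, for example by using information on the medium ahead, by allowing very unequal weights within a layer, or by displacing trajectories on the scale $L^{2/3}$.

The proofs use the solvability of the Beta medium only through Section 3.1. We expect the same exponents in general two-dimensional media with short-range disorder, but this is not proved here. Three-dimensional shields, and the variant of Algorithm 2.1 that moves only the copies, also remain open.
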